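\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,lmodern}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ab}{\bar\alpha}

\begin{document}

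\title{Sharp monotonicity conditions for multivariate expectiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when the capital prescribed by the multivariate expectiles of Maume-Deschamps, Rulli\`ere and Said is non-decreasing in the level and in the losses, for all square-integrable portfolios of $d\geq2$ risks. For $L^p$-expectiles with $1\le p<\infty$, the components are monotone in the level if and only if $p\geq2$. Their sum is monotone in the level if and only if $p\geq 2-2/d$, and monotone in the losses at every level if and only if $2-2/d\le p\le2$. Outside these last two ranges, no non-constant function of the expectile has the corresponding property. For matrix expectiles with non-negative coefficients, the exact condition on the sum is a form of diagonal dominance. For $p<2$, any $d-1$ components can approximate an arbitrary continuous curve on a compact interval of levels.
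\end{abstract}

\maketitle

\section*{Introduction}

A capital requirement should not fall when the losses grow, nor when the supervisor asks for a higher level of security. The expectiles of Newey and Powell (1987) \cite{NP} meet both demands; see Bellini et al.\ (2014) \cite{BKMR}. Maume-Deschamps et al.\ (2017) \cite{MRS} extended them to portfolios of $d$ risks, by measuring the vectors of shortfalls and surpluses with an $L^p$ norm or with a matrix $\Sigma=(\pi_{ij})$. They proposed the resulting vector as a capital allocation, and left the choice of $p$ or $\Sigma$ to the user. We ask which choices preserve the two monotonicity properties, for each line of business or at least for the total capital.

The closest earlier result is Proposition 3.6 of \cite{MRS}. It gives a linear system for the derivative of a matrix expectile with respect to the level, but not the sign of the solution. Later work on this family deals mainly with extreme levels and estimation, as in Maume-Deschamps et al.\ (2018) \cite{MRS2}, Beck et al.\ (2021) \cite{BDM} and Di Bernardino et al.\ (2023) \cite{DLP}. The expectile regions of Daouia and Paindaveine (2019) \cite{DP} and of Linh and Hamel (2023) \cite{LH} inherit monotonicity from one-dimensional projections, an argument that is not available here. Ararat and Feinstein (2024) \cite{AF} proved that a monotone, cash-additive, convex and lower semicontinuous vector-valued risk measure ignores dependence. Their theorem requires convexity of every component, and it concerns neither the total nor the level. We have not found our question treated in the literature.

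The answer depends on the dimension. Let $1\le p<\infty$, and let $c_1,\ldots,c_d\geq0$ be weights with sum one. The weighted sum of the components of the $L^p$-expectile is non-decreasing in the level, for every square-integrable portfolio, if and only if
\[
\min_i c_i\ \geq\ 1-\frac p2 .
\]
A single component thus requires $p\geq2$, and the total requires $p\geq2-2/d$. The total is non-decreasing in the losses, at every level, if and only if $2-2/d\le p\le 2$. When the total fails one of these properties, so does every non-constant function of the expectile. For a positive semi-definite $\Sigma$ with non-negative coefficients and positive diagonal, each of the two properties of the total is equivalent to
\[
\sum_{j\neq i}\frac{\pi_{ij}}{\pi_{jj}}\le1\qquad\text{for all } i .
\]
In particular, the total of the $L^1$-expectile, the most studied member of the family, is monotone for two risks and not for three. Individual components can fail much more severely. For $p<2$, any $d-1$ of them can follow a prescribed continuous curve, as closely as we wish, on a compact interval of levels.

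Three ingredients have known sources. The positive results for $p\le2$ and for matrices use a criterion of Kaykobad (1985) \cite{Kay} for positive solutions of linear systems; see Christensen (2019) \cite{Chr} for related conditions in comparative statics. Monotonicity in the level for $p>2$ is a differential form of the submodularity principle of Topkis (1978) \cite{Top}. The construction of arbitrary curves uses an identity for Student distributions, obtained for integer parameters by Bignozzi et al.\ (2022) \cite{BMP}. We prove the versions that we need.

Section 1 fixes the definitions and gives a counterexample with three scenarios. Section 2 reduces monotonicity to a question about inverses of average Hessian matrices. Section 3 contains the exact conditions, and shows that the total is not subadditive unless $p=2$ or $\Sigma$ is diagonal. Section 4 treats a fixed level, and Section 5 describes the paths of the components.

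\section{Multivariate expectiles}

Throughout, $d\geq2$, $\alpha\in(0,1)$ and $\ab=1-\alpha$. Portfolios are square-integrable random vectors of losses, defined on arbitrary probability spaces. Inequalities between vectors, and the positive and negative parts $z_\pm$, are taken componentwise. We write $\one_S$ for the indicator vector of $S\subset\{1,\ldots,d\}$, $\one_k$ for the $k$-th unit vector, and $\one=(1,\ldots,1)^T$. The indicator of an event is denoted by $\ind$, and the univariate expectile by $e_\alpha$.

\subsection{$L^p$-expectiles and matrix expectiles}

We consider two kinds of functions $Q$ on $\R^d_+$:
\begin{itemize}
\item[(L)] $Q(z)=\|z\|_p^2$, with $1<p<\infty$;
\item[(M)] $Q(z)=z^T\Sigma z$, where $\Sigma=(\pi_{ij})$ is symmetric positive semi-definite, $\pi_{ij}\geq0$ and $\pi_{ii}>0$.
\end{itemize}
The $L^1$ norm is case (M) with all $\pi_{ij}=1$. In case (L) we set $\pi_{kk}=1$, so that $Q(\one_k)=\pi_{kk}$ in both cases.

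\begin{definition}[Multivariate expectiles \cite{MRS}]
Let $\rho_\alpha(z)=\frac12\big(\alpha Q(z_+)+\ab Q(z_-)\big)$. The expectiles of $\X$ at level $\alpha$ are the elements of
\[
\cE_\alpha(\X)=\underset{x\in\R^d}{\arg\min}\ \E[\rho_\alpha(\X-x)].
\]
When there is only one, it is denoted by $\e_\alpha(\X)$, with components $\e^k_\alpha(\X)$.
\end{definition}

The function $Q$ is convex, and strictly increasing in each coordinate on $\R_+^d$. Therefore
\begin{equation}\label{chain}
Q\Big(\frac{(a+b)_+}{2}\Big)\le Q\Big(\frac{a_++b_+}{2}\Big)\le\frac{Q(a_+)+Q(b_+)}2 ,
\end{equation}
and $\rho_\alpha$ is convex. It is also comparable to $\|z\|_2^2$, locally uniformly in $\alpha$, so $\cE_\alpha(\X)$ is not empty. Clearly $\cE_\alpha(\lambda\X+a)=\lambda\cE_\alpha(\X)+a$ for $\lambda>0$ and $a\in\R^d$.

Uniqueness may fail when $\Sigma$ is singular. For instance, if $\X=\pm(1,1)^T$ with equal probabilities, the expected $L^1$ score depends only on $x_1+x_2$ on $[-1,1]^2$. Our positive results hold for every choice of minimizer, and our counterexamples have unique minimizers.

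\subsection{Derivatives of the score}

Define $g:\R^d\to\R^d_+$ by $g_k(z)=0$ if $z_k\le0$ and, if $z_k>0$,
\[
g_k(z)=\|z_+\|_p^{2-p}\,z_k^{p-1}\quad\text{in case (L)},\qquad g_k(z)=(\Sigma z_+)_k\quad\text{in case (M)}.
\]
Then $\partial_k\rho_\alpha(z)=\alpha g_k(z)-\ab g_k(-z)$ whenever $z_k\neq0$. If $x_k$ is not an atom of $X_k$, the $k$-th partial derivative of the expected score is thus $-\Phi_k(\alpha,x)$, where
\begin{equation}\label{Phi}
\Phi_k(\alpha,x)=\E[\alpha g_k(\X-x)-\ab g_k(x-\X)].
\end{equation}

We call $z$ \emph{regular} if none of its coordinates vanishes. Near such a point $\rho_\alpha$ is smooth, with Hessian
\[
H_\alpha(z)=\alpha A(z)+\ab A(-z).
\]
Here $A(z)$ is the Jacobian matrix of $g$, which is positive semi-definite by \eqref{chain}. Its entry $A_{ij}(z)$ vanishes unless $z_i>0$ and $z_j>0$. In that case it equals $\pi_{ij}$ for (M), while for (L)
\begin{equation}\label{hess}
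A_{ij}(z)=(p-1)u_i^{p-2}\delta_{ij}+(2-p)u_i^{p-1}u_j^{p-1},\qquad u=\frac{z_+}{\|z_+\|_p}.
\end{equation}
Formula \eqref{hess} is also valid for $p=1$.

\begin{lemma}[Uniqueness and continuity]\label{basic}\
\begin{enumerate}
\item In case (L) the expectile is unique. In case (M), if $x,y\in\cE_\alpha(\X)$, then $\Sigma x=\Sigma y$, and each $X_k$ lies strictly between $x_k$ and $y_k$ with probability zero.
\item If $\X_n\to\X$ in $L^2$, $\alpha_n\to\alpha\in(0,1)$ and $x_n\in\cE_{\alpha_n}(\X_n)$, then $(x_n)$ is bounded and its cluster points belong to $\cE_\alpha(\X)$.
\item Let $W$ be a square-integrable random variable and $D$ a non-empty set of indices. If $D$ is a singleton, or if $W$ has a positive density on $\R$, then $\cE_\alpha(W\one_D)=\{e_\alpha(W)\one_D\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $x,y$ be minimizers, $a=\X-x$ and $b=\X-y$. Almost surely, equality holds throughout \eqref{chain}, both for $(a,b)$ and for $(-a,-b)$. The first equality gives $a_kb_k\geq0$ for all $k$. The second gives $a_\pm=b_\pm$ in case (L), where $Q$ is strictly convex, and $\Sigma a_\pm=\Sigma b_\pm$ in case (M).

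(2) The expected scores are uniformly coercive and converge locally uniformly.

(3) For $j\notin D$, replacing a non-zero $x_j$ by $0$ strictly lowers the score. This settles the case of a singleton. If $W$ has a positive density, $\xi=e_\alpha(W)$ and $k\in D$, then
\[
\Phi_k(\alpha,\xi\one_D)=g_k(\one_D)\,\E[\alpha(W-\xi)_+-\ab(W-\xi)_-]=0 .
\]
So $\xi\one_D$ is a minimizer, and it is the only one by (1).
\end{proof}

\subsection{Two monotonicity properties}

A function $h:\R^d\to\R$ turns an allocation into a single figure. The main examples are the components and the \emph{total} $\one^Tx$. No regularity of $h$ is assumed.

\begin{definition}[Monotonicity]
We say that $h$ is
\begin{itemize}
\item \emph{level-monotone} if $h(x)\le h(x')$ whenever $x\in\cE_\alpha(\X)$, $x'\in\cE_{\alpha'}(\X)$ and $\alpha<\alpha'$;
\item \emph{loss-monotone at level $\alpha$} if $h(x)\le h(x')$ whenever $x\in\cE_\alpha(\X)$, $x'\in\cE_\alpha(\X')$ and $\X\le\X'$ almost surely.
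\end{itemize}
\end{definition}

\begin{example}
Take the $L^1$-expectile with $d=3$ and $\alpha=4/5$. Let $\X$ equal $(1,1,0)$, $(1,0,1)$ and $(-m,1,1)$ with probabilities $4/9$, $4/9$ and $1/9$, where $4\le m\le7$. At a point $(x,y,y)\in(0,1)^3$, the system $\Phi=0$ reads
\[
32(2-x-y)=x+m,\qquad 4(2-x-y)+2(1-y)=y .
\]
Its solution $x=(128-7m)/103$, $y=(74+4m)/103$ does lie in $(0,1)^2$, and the expected score has a positive definite Hessian there. The total capital is $(276+m)/103$. A larger profit in the third scenario therefore raises the requirement.
\end{example}

\section{Sensitivity of multivariate expectiles}

This section links the monotonicity of $x\mapsto c^Tx$ to the signs of $M^{-1}c$, where $M$ is an average of Hessians. We first prove a sufficient condition, then a converse that produces counterexamples.

\subsection{A sufficient condition}

Let $\cM_\alpha$ be the set of positive definite matrices $\E[H_\alpha(\Z)]+\Delta$, where $\Z$ is almost surely regular, $H_\alpha(\Z)$ is integrable, and $\Delta$ is diagonal with non-negative entries.

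\begin{proposition}[Monotonicity criterion]\label{suff}
Let $c\in\R^d$. In case (M), assume that $c$ belongs to the range of $\Sigma$.
\begin{enumerate}
\item If $M^{-1}c\geq0$ for all $\alpha$ and all $M\in\cM_\alpha$, then $c^Tx$ is level-monotone.
\item Consider case (M), or case (L) with $p\le2$. If $M^{-1}c\geq0$ for all $M\in\cM_\alpha$, then $c^Tx$ is loss-monotone at level $\alpha$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first compute the derivative of $g$ in the sense of distributions. In case (L), $g$ is continuous, and $A$ is locally integrable because $p>1$. So this derivative is $A$. In case (M), $g_k$ is Lipschitz in $z_j$ for $j\neq k$, and it has a non-negative jump at $z_k=0$. So the derivative is $A$ plus a diagonal matrix of non-negative measures.

Let $\G$ be a standard Gaussian vector, independent of all other variables. For $\varepsilon>0$, the function $\rho^\varepsilon_\alpha(z)=\E[\rho_\alpha(z+\varepsilon\G)]$ is smooth, and
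\[
\nabla^2\rho^\varepsilon_\alpha(z)=\E[H_\alpha(z+\varepsilon\G)]+\Delta(z),
\]
with $\Delta(z)$ diagonal and non-negative. This matrix is positive definite. Indeed, for each $k$, the matrix $H_\alpha-\alpha\pi_{kk}\one_k\one_k^T$ is positive semi-definite on the orthant where only the $k$-th coordinate is positive. Since $g$ grows at most linearly, so does $\nabla^2\rho^\varepsilon_\alpha$. This justifies the differentiations under the expectation below.

Let $\Y\geq0$ be square-integrable, and let $t\mapsto\alpha_t\in(0,1)$ be affine and non-decreasing on $[0,1]$. The expectile $x(t)=\e_{\alpha_t}(\X+t\Y+\varepsilon\G)$ is the unique solution of $\E[\nabla\rho^\varepsilon_{\alpha_t}(\X+t\Y-x)]=0$. By the implicit function theorem it is $C^1$. With $\Z=\X+t\Y-x(t)$, we have
\begin{equation}\label{sens}
M\dot x=\dot\alpha_t\,\E[g(\Z+\varepsilon\G)+g(-\Z-\varepsilon\G)]+\E[\nabla^2\rho^\varepsilon_{\alpha_t}(\Z)\Y],
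\end{equation}
where $M=\E[\nabla^2\rho^\varepsilon_{\alpha_t}(\Z)]\in\cM_{\alpha_t}$. In case (M) with $\Y=0$, this is the system of \cite[Proposition 3.6]{MRS}.

For (1), take $\Y=0$. For (2), take $\alpha_t=\alpha$ and $\Y=\X'-\X$, and note that all entries of $H_\alpha$ are then non-negative. In both cases the right-hand side of \eqref{sens} is a non-negative vector. Hence $c^T\dot x=(M^{-1}c)^TM\dot x\geq0$, and $c^Tx(0)\le c^Tx(1)$.

By Lemma \ref{basic}(1), $c^Tx$ is constant on each set of expectiles. We conclude by letting $\varepsilon\to0$ and using Lemma \ref{basic}(2).
\end{proof}

\subsection{Construction of counterexamples}

The Hessian $H_\alpha$ is homogeneous of degree zero, while $g$ is homogeneous of degree one. Rare scenarios of large size can therefore adjust the optimality system with almost no effect on the average Hessian.

For $R>0$, let $b^k(R)$ be the vector with $k$-th coordinate $R$ and all other coordinates $-1$. We have
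\begin{equation}\label{spike}
g(b^k(R))=\pi_{kk}R\,\one_k,\qquad A(b^k(R))=\pi_{kk}\one_k\one_k^T,
\end{equation}
while $g(-b^k(R))$ and $A(-b^k(R))$ do not depend on $R$.

\begin{proposition}[Realization of a Hessian]\label{real}
Fix $\alpha$, $c\in\R^d$ and an index $i$. Let $M_0$ be a positive definite matrix which is a finite positive combination of matrices $H_\alpha(\zeta)$, with $\zeta$ regular. Put $w=M_0^{-1}c$, and let $z\neq z'$ be regular points.
\begin{enumerate}
\item If $w_i<0$, there is $\X$ such that $c^T\e_\cdot(\X)$ has a negative derivative at $\alpha$.
\item If $(H_\alpha(z)w)_i<0$, there are $\X\le\X'$ with $c^T\e_\alpha(\X')<c^T\e_\alpha(\X)$. When $w_i<0$, this applies with $z=b^i(1)$.
\item If $\ab(H_\alpha(z)w)_i>\alpha(H_\alpha(z')w)_i$, there are $\X,\Y$ with $c^T\e_\alpha(\X+\Y)>c^T\e_\alpha(\X)+c^T\e_\alpha(\Y)$.
\end{enumerate}
These portfolios take finitely many values, and the expectiles involved are unique.
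\end{proposition}

\begin{proof}
Write $M_0=\int H_\alpha\,d\mu_0$ with $\mu_0$ finitely supported, and let
\[
\mu=\mu_0+\eta\Big(\delta_z+\delta_{z'}+\sum_{k=1}^d\big(\delta_{b^k(R_k)}+\delta_{-b^k(R'_k)}\big)\Big).
\]
The matrix $M_\eta=\int H_\alpha\,d\mu$ is positive definite, does not depend on the $R_k$ and $R_k'$, and tends to $M_0$ as $\eta\to0$. Fix $\eta>0$ so small that $\tilde w=M_\eta^{-1}c$ satisfies the strict inequality assumed for $w$.

By \eqref{spike}, the $k$-th coordinate of $\int\nabla\rho_\alpha\,d\mu$ is $\eta\pi_{kk}(\alpha R_k-\ab R_k')$ plus a term that depends on none of the $R_l,R_l'$. Choose $R_k,R_k'>0$ so that all these coordinates vanish, and let $\X$ have law $\mu/\mu(\R^d)$. The expected score is convex. It is smooth near $0$, where it has zero gradient and positive definite Hessian. Hence $\e_\alpha(\X)=0$.

Let $y:\R^d\to\R^d$. By the implicit function theorem and convexity, $x(s,t)=\e_{\alpha+s}(\X+t\,y(\X))$ is unique and smooth near $(0,0)$. At that point,
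\[
c^T\partial_sx=\tilde w^T\!\int\big(g(\zeta)+g(-\zeta)\big)\,\mu(d\zeta),\qquad
c^T\partial_tx=\int y(\zeta)^TH_\alpha(\zeta)\tilde w\ \mu(d\zeta).
\]

For (1), replace $(R_i,R_i')$ by $(R_i+\ab\lambda,R_i'+\alpha\lambda)$. The gradient at $0$ remains zero, and $c^T\partial_sx$ changes by $\eta\pi_{ii}\lambda\tilde w_i$. It is therefore negative for large $\lambda$.

For (2), take $y(\X)=\ind_{\{\X=z\}}\one_i$ and a small $t>0$.

For (3), take
\[
y(\X)=\Big(\frac{\ab\,\ind_{\{\X=z\}}}{\PP(\X=z)}-\frac{\alpha\,\ind_{\{\X=z'\}}}{\PP(\X=z')}\Big)\one_i .
\]
Then $c^T\partial_tx>0$, whereas $\Y=t\,y(\X)$ has expectile $0$ for all $t>0$, by Lemma \ref{basic}(3).
\end{proof}

\section{Monotonicity properties of multivariate expectiles}

We now identify all monotone linear functions of the expectile. The conditions on $p$ and $\Sigma$, and the results for non-linear functions, follow from this description.

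\subsection{Weighted totals}

Set $\kappa_{ii}=0$ and, for $i\neq j$,
\[
\kappa_{ij}=\frac{(2-p)_+}{p}\quad\text{in case (L)},\qquad \kappa_{ij}=\frac{\pi_{ij}}{\pi_{jj}}\quad\text{in case (M)}.
\]
The two formulas agree for the $L^1$ norm. We define the cone
\[
\cC=\Big\{c\in\R^d_+:\ \sum_{j}\kappa_{ij}c_j\le c_i\ \text{ for all } i\Big\}.
\]
Let $z^{ij}$ be the vector whose coordinates $i$ and $j$ equal $1$ and whose other coordinates equal $-1$.

\begin{lemma}[Substitution rates]\label{kappa}
Consider case (M), or case (L) with $p\le2$. For $i\neq j$ and regular $z$,
\[
0\le A_{ij}(z)\le\kappa_{ij}A_{jj}(z),
\]
with equality on the right at $z=z^{ij}$.
\end{lemma}

\begin{proof}
Only case (L) with $z_i,z_j>0$ needs an argument. Young's inequality and $u_i^p+u_j^p\le1$ give
\[
p\,u_i^{p-1}u_j\le(p-1)u_i^p+u_j^p\le(p-1)+(2-p)u_j^p ,
\]
with equalities when $u_i^p=u_j^p=1/2$. It remains to multiply by $(2-p)u_j^{p-2}/p$.
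\end{proof}

In economic terms, $\kappa_{ij}$ bounds the rate at which line $j$ gives up capital when line $i$ receives more, the other lines being held fixed. The condition $c\in\cC$ says that these reactions never outweigh the initial increase.

\begin{theorem}[Monotone weighted totals]\label{main}
Let $c\in\R^d$.
\begin{enumerate}
\item In cases (L) and (M), $c^Tx$ is level-monotone if and only if $c\in\cC$.
\item In case (M), and in case (L) with $p\le2$, $c^Tx$ is loss-monotone at every level if and only if $c\in\cC$.
\item In case (L) with $p>2$, and for any given level, $c^Tx$ is loss-monotone at that level if and only if $c=0$.
\end{enumerate}
Every failure occurs for portfolios with finitely many values and unique expectiles. In (1) and (2), it occurs at all levels close enough to $1$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $c\in\cC$, and consider first case (M) or $p\le2$. We use the criterion of Kaykobad \cite{Kay}, in a form that allows equalities. Let $M$ be a matrix with $M_{jj}>0$ and $0\le M_{ij}\le\kappa_{ij}M_{jj}$ for $i\neq j$. The map
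\[
v\longmapsto\Big(c_i-\sum_{j\neq i}\frac{M_{ij}}{M_{jj}}\,v_j\Big)_{1\le i\le d}
\]
sends the box $\prod_i[0,c_i]$ into itself, so it has a fixed point $v$. Then $w_j=v_j/M_{jj}$ defines a non-negative solution of $Mw=c$. In case (M), the choice $M=\Sigma$ shows that $c$ is in the range of $\Sigma$. By Lemma \ref{kappa}, we may also take any $M\in\cM_\alpha$. Both parts of Proposition \ref{suff} therefore apply.

If $p>2$, every $M\in\cM_\alpha$ has non-positive off-diagonal entries, by \eqref{hess}. For $w=M^{-1}c$ we get
\[
0\le w_-^Tc=w_-^TMw_+-w_-^TMw_-\le-w_-^TMw_- .
\]
Thus $w_-=0$, and Proposition \ref{suff}(1) applies.

\emph{Necessity in (1) and (2).} Suppose first that some $c_i<0$. The constant portfolios $0\le\one_i$ contradict loss-monotonicity at every level. If $B$ is a fair Bernoulli variable, then $\e_\alpha(B\one_i)=\alpha\one_i$, which contradicts level-monotonicity.

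Suppose now that $c\geq0$ and $c_i<\sum_j\kappa_{ij}c_j$. We are then in case (M) or $p<2$. Let
\[
M_0=H_\alpha(b^i(1))+\sum_{j\neq i}H_\alpha(z^{ij}),\qquad
N=\lim_{\alpha\to1}M_0=\pi_{ii}\one_i\one_i^T+\sum_{j\neq i}A(z^{ij}).
\]
The matrix $N$ is positive definite, since $v^TNv=0$ forces $v_i=0$ and then $v_j=0$ for all $j$. For distinct $j,l\neq i$ we have $N_{jl}=0$, and Lemma \ref{kappa} gives $N_{ij}=\kappa_{ij}N_{jj}$ for $j\neq i$. Eliminating the unknowns $w_j$, $j\neq i$, from $Nw=c$ yields
\[
\Big(N_{ii}-\sum_{j\neq i}\frac{N_{ij}^2}{N_{jj}}\Big)w_i=c_i-\sum_{j\neq i}\kappa_{ij}c_j<0 .
\]
The factor on the left is a Schur complement of $N$, so it is positive. Hence $(M_0^{-1}c)_i<0$ for all $\alpha$ close to $1$, and parts (1) and (2) of Proposition \ref{real} give the counterexamples.

\emph{Necessity in (3).} By the above, we may assume $c\geq0$ and $c_1>0$. If all coordinates of $z$ are positive, then $A(z)u=(u_k^{p-1})_k$, and a direct multiplication gives
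\begin{equation}\label{inverse}
(p-1)A(z)^{-1}=\operatorname{diag}(u_k^{2-p})+(p-2)uu^T .
\end{equation}
In particular $A(z)$ is positive definite. Take $M_0=H_\alpha(\varepsilon,1,\ldots,1)$ and $w=M_0^{-1}c$. As $\varepsilon\downarrow0$, $w_1$ tends to $+\infty$ and the other coordinates stay bounded. Since $H_\alpha(\one)_{21}<0$, we get $(H_\alpha(\one)w)_2<0$ for small $\varepsilon$. Proposition \ref{real}(2) concludes.
\end{proof}

One might hope to restore monotonicity with a non-linear aggregation of the components. The next result excludes this.

\begin{proposition}[Non-linear aggregation]\label{nonlin}
Consider either level-monotonicity, or loss-monotonicity at all levels of a given non-empty set. Suppose that every non-zero linear function fails this property on portfolios with unique expectiles. Then only constant functions have the property. For $L^p$-expectiles, it suffices that the total fails on such portfolios.
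\end{proposition}

\begin{proof}
Let $\mathcal I$ be the set of differences $x'-x$ of pairs of unique expectiles to which the property applies. By positive homogeneity, $\mathcal I$ is stable under multiplication by positive numbers. If $h$ has the property, translating the portfolios gives $h(y+v)\geq h(y)$ for all $y\in\R^d$ and $v\in\mathcal I$. This inequality extends to the convex cone of finite sums of elements of $\mathcal I$. By assumption, that cone lies in no half-space $\{v:c^Tv\geq0\}$ with $c\neq0$. It is therefore $\R^d$, and $h$ is constant.

For $L^p$-expectiles, the set of $c$ such that $c^Tv\geq0$ on $\mathcal I$ is a convex cone, invariant under permutations of the coordinates. It lies in $\R^d_+$, because $\one_i\in\mathcal I$ by the constant and Bernoulli portfolios above. If it contains a non-zero vector, averaging over permutations shows that it contains $\one$.
\end{proof}

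\subsection{Application to the two families}

\begin{corollary}[$L^p$-expectiles]\label{corLp}
Let $1\le p<\infty$.
\begin{enumerate}
\item A component is level-monotone if and only if $p\geq2$.
\item The total is level-monotone if and only if $p\geq2-2/d$.
\item The total is loss-monotone at every level if and only if $2-2/d\le p\le2$.
\end{enumerate}
Outside the range given in (2), respectively (3), only constant functions have the property in question.
\end{corollary}

\begin{proof}
Here $\cC=\{c\geq0:\ c_i\geq(1-p/2)\one^Tc\text{ for all }i\}$. Apply Theorem \ref{main} and Proposition \ref{nonlin}.
\end{proof}

\begin{corollary}[Matrix expectiles]\label{corM}
Consider case (M).
\begin{enumerate}
\item The $j$-th component is level-monotone if and only if $\pi_{ij}=0$ for all $i\neq j$.
\item The total is level-monotone if and only if $\sum_{j\neq i}\pi_{ij}/\pi_{jj}\le1$ for all $i$.
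\item If $\Sigma$ is irreducible, a non-constant level-monotone function exists if and only if the largest eigenvalue of $\big(\pi_{ij}/\sqrt{\pi_{ii}\pi_{jj}}\big)$ is at most $2$.
\end{enumerate}
The same statements hold for loss-monotonicity at every level.
\end{corollary}

\begin{proof}
Items (1) and (2) express that $\one_j\in\cC$ and $\one\in\cC$. For (3), Theorem \ref{main} and Proposition \ref{nonlin} show that such a function exists if and only if $\cC\neq\{0\}$. Let $\lambda$ be the Perron eigenvalue of $K=(\kappa_{ij})$. If $\lambda\le1$, the right Perron vector belongs to $\cC$. Conversely, if $c\in\cC\setminus\{0\}$, multiplying $Kc\le c$ by the positive left Perron vector gives $\lambda\le1$. Finally, $I_d+K=\Sigma\operatorname{diag}(\pi_{jj})^{-1}$ is similar to the matrix in the statement.
\end{proof}

The definition of matrix expectiles in \cite{MRS} imposes $\pi_{ij}\le\pi_{ii}$. For $d=2$, this is exactly the condition in (2). For $d\geq3$ it is not sufficient. For example, a correlation matrix with common coefficient $\theta\geq0$ gives a monotone total if and only if $\theta\le1/(d-1)$.

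\subsection{Subadditivity}

Under the conditions of Corollaries \ref{corLp}(3) and \ref{corM}(2), the total is a monotone, cash-additive, positively homogeneous and law-invariant measure of portfolio risk. It is natural to ask whether it is also coherent.

\begin{proposition}[Failure of subadditivity]
Consider case (L) with $p\neq2$, or case (M) with $\Sigma$ not diagonal. Then the total is not subadditive, at any level.
\end{proposition}

\begin{proof}
We apply Proposition \ref{real}(3) with $c=\one$.

In case (L), take $M_0=H_\alpha(\one)$, which is positive definite by \eqref{hess} or \eqref{inverse}. Then $w$ is a positive multiple of $\one$, and $(H_\alpha(\one)w)_1=1$. Let $z_\varepsilon=(\varepsilon,1,\ldots,1)$. As $\varepsilon\downarrow0$, $(H_\alpha(z_\varepsilon)w)_1$ tends to $+\infty$ if $p<2$ and to $0$ if $p>2$. We take $(z,z')=(z_\varepsilon,\one)$ in the first case and $(\one,z_\varepsilon)$ in the second.

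In case (M), take $M_0=\sum_kH_\alpha(b^k(1))$, which is positive definite by \eqref{spike}. Let $J$ be the non-empty set of $j$ such that $\pi_{ij}>0$ for some $i\neq j$. A row of $M_0$ indexed by $J$ is non-negative and supported in $J$. Since $M_0w=\one$, there is $j\in J$ with $w_j>0$. Choose $i\neq j$ with $\pi_{ij}>0$, and put $z=z^{ij}$, $z'=-b^i(1)$. Then
\[
\ab(H_\alpha(z)w)_i-\alpha(H_\alpha(z')w)_i=\alpha\ab\,\pi_{ij}w_j>0.\qedhere
\]
\end{proof}

\section{Behavior at a fixed level}

The counterexamples for $p<2-2/d$ use levels close to $1$, whereas in practice the level is prescribed. For $p>2$, Theorem \ref{main}(3) already covers each level. For $p\le2$, we now find the admissible size of $2-p$ up to an absolute constant factor, and we give the exact answer for $p=1$. Put
\[
\gamma=\frac{\min(\alpha,\ab)}{\max(\alpha,\ab)},\qquad \ell(d,\alpha)=\frac1d+\sqrt{\frac\gamma d}.
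\]

\begin{theorem}[Admissible exponents at a given level]\label{fixed}
There is an absolute constant $C$ such that the following holds for $L^p$-expectiles with $1\le p\le2$, all $d\geq2$ and all $\alpha\in(0,1)$.
\begin{enumerate}
\item If $2-p\le\ell(d,\alpha)/2$, the total is loss-monotone at level $\alpha$.
\item If $2-p\geq C\ell(d,\alpha)$, only constant functions are loss-monotone at level $\alpha$. Moreover, for some portfolio, the total has a negative derivative with respect to the level at $\alpha$.
\item For $p=1$, the total is loss-monotone at level $\alpha$ if $d=2$, or if $d=3$ and $\alpha=1/2$. In all other cases the conclusions of (2) hold.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Positive statements.} Corollary \ref{corLp} covers $2-p\le2/d$, which includes $p=1$, $d=2$. Since $\ell(d,\alpha)/2\le\max\big(2/d,\sqrt{\gamma/(2d)}\big)$, two cases remain: $(2-p)^2\le\gamma/(2d)$, and $(p,d,\alpha)=(1,3,1/2)$.

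Let $M=\E[H_\alpha(\Z)]+\Delta\in\cM_\alpha$, and let $w$ minimize $\frac12w^TMw-\one^Tw$ over $\R^d_+$. Then $(Mw)_j\geq1$ for all $j$, with equality if $w_j>0$. It suffices to show that $(Mw)_i\le1$ whenever $w_i=0$. Indeed, this gives $M^{-1}\one=w\geq0$, and Proposition \ref{suff}(2) applies. Fix such an $i$, and note that $(\Delta w)_i=0$.

Suppose that $(2-p)^2\le\gamma/(2d)$. If $z_j>0$ and $t=u_j^p$, then
\[
A_{jj}(z)=(p-1)t^{1-2/p}+(2-p)t^{2-2/p}.
\]
The derivative in $t$ has the sign of $(p-1)(2-p)(2t-1)$, so $A_{jj}(z)\geq p\,2^{2/p-2}\geq1/2$. Hence $M_{jj}\geq\min(\alpha,\ab)/2$. As $M$ has non-negative entries, $w_j\le1/M_{jj}$, and
\[
w^TMw=\one^Tw\le\frac{2d}{\min(\alpha,\ab)}.
\]
Let $z$ be regular with $z_i>0$, and put $\sigma=\sum_{z_j>0}u_j^{p-1}w_j$. By the Cauchy--Schwarz inequality, $\sigma^2\le\sum_{z_j>0}u_j^{p-2}w_j^2$, and therefore $\sigma^2\le w^TA(z)w$. Since $w_i=0$, we also have $0\le(A(z)w)_i\le(2-p)\sigma$. The same argument applies to $-z$ when $z_i<0$. In both cases,
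\[
(H_\alpha(z)w)_i^2\le(2-p)^2\max(\alpha,\ab)\,w^TH_\alpha(z)w .
\]
Jensen's inequality now gives $(Mw)_i^2\le2d(2-p)^2/\gamma\le1$.

Suppose that $(p,d,\alpha)=(1,3,1/2)$. Let $w_j>0$ be a largest coordinate of $w$. If $z_i$ and $z_j$ have the same sign, then $(H_\alpha(z)w)_i=(H_\alpha(z)w)_j$. Otherwise only the third index can contribute to row $i$, and $(H_\alpha(z)w)_i\le w_j/2\le(H_\alpha(z)w)_j$. Thus $(Mw)_i\le(Mw)_j=1$.

\emph{Negative statements.} By Propositions \ref{real} and \ref{nonlin}, it suffices to find a matrix $M_0$, as in Proposition \ref{real}, with $(M_0^{-1}\one)_d<0$. Since $H_\alpha(-z)=H_{\ab}(z)$, we may assume $\alpha\geq1/2$.

Put $n=d-1$, and let $1\le k\le n$. Let $M_0$ be the average of $H_\alpha(z)$ over the vectors $z$ with $z_d=k^{1/p}$, with $k$ of the first $n$ coordinates equal to $1$, and with the others equal to $-1$. For $p>1$, it is positive definite by \eqref{hess}. For $p=1$ we shall take $k=n-1\geq1$. Each $j\le n$ is then the only negative coordinate of some $z$, so $y^TM_0y=0$ forces $y_1=\cdots=y_n=0$ and then $y_d=0$.

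Let $v=\one-\one_d$. From \eqref{hess},
\[
a:=v^TM_0v=\alpha p\,2^{2/p-2}k^{2/p}+\ab(n-k)^{2/p},\qquad
b:=(M_0v)_d=\alpha(2-p)2^{2/p-2}k^{1/p}.
\]
By symmetry, $M_0^{-1}\one$ is a combination of $v$ and $\one_d$. Solving the resulting two equations shows that its last coordinate is $(a-nb)/\big(a(M_0)_{dd}-b^2\big)$. The denominator is positive, so we need
\begin{equation}\label{need}
(2-p)\,n\,k^{1/p}>p\,k^{2/p}+2^{2-2/p}\gamma\,(n-k)^{2/p}.
\end{equation}

For $p=1$ and $k=n-1$, this reads $n-1>\gamma$. It holds if $d\geq4$, and if $d=3$ and $\alpha\neq1/2$. This proves (3).

For $p=1+s$ with $0<s\le1/2$, take $k=n$. Then \eqref{need} reads $\frac{s}{1+s}\log n>\log\frac{1+s}{1-s}$. By convexity the right-hand side is at most $2s\log3$, so the inequality holds for $n\geq28$.

For $p=2-t$ with $0<t\le1/2$, take $k=\lceil\gamma^{p/2}n\rceil$, so that $\sqrt\gamma\,n^{1/p}\le k^{1/p}\le\sqrt\gamma\,n^{1/p}+1$. Divide \eqref{need} by $nk^{1/p}$ and use $1/p-1/2\le t/3$. We see that \eqref{need} follows from
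\[
\varphi(t):=t-\frac2n-4\sqrt{\frac\gamma n}\;n^{t/3}>0 .
\]
Let $t_0=9(1/n+\sqrt{\gamma/n})\le18/\sqrt n$. There is an absolute $n_0\geq28$ such that, for $n\geq n_0$, we have $n^{t_0/3}\le2$ and $2/n+4n^{-1/3}<1/2$. The concave function $\varphi$ is then positive at $t_0$ and at $1/2$, hence between them.

Finally, take $C=n_0+1$. The inequalities $C\ell(d,\alpha)\le2-p\le1$ imply $n\geq n_0$ and $2-p\geq18\,\ell(d,\alpha)\geq t_0$. One of the three cases above therefore applies, which proves (2).
\end{proof}

At a fixed level, the admissible distance from $p=2$ is thus of order $d^{-1/2}$ as $d$ grows. It is of order $1/d$ when $1-\alpha\le1/d$. At any level, $p=2$ is the only exponent in $[1,\infty)$ for which the total is loss-monotone in all dimensions, and for this exponent the expectile is the vector of marginal expectiles.

\section{Paths of the components}

We return to the individual components, and ask how far from monotone they can be as functions of the level. Two indices $i,j$ are called \emph{neighbors} if $\kappa_{ij}>0$. For $L^p$-expectiles, all distinct indices are neighbors if $p<2$, and none are if $p\geq2$.

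\begin{definition}[Free set of components]
A non-empty set $F\subset\{1,\ldots,d\}$ is \emph{free} if the following holds. For every compact interval $I\subset(0,1)$, finite set $I_0\subset I$, continuous $f:I\to\R^F$ and $\varepsilon>0$, there is a portfolio $\X$ with a unique expectile at each level of $I$ such that, for all $j\in F$,
\[
|\e^j_\alpha(\X)-f_j(\alpha)|<\varepsilon\quad(\alpha\in I),\qquad \e^j_\alpha(\X)=f_j(\alpha)\quad(\alpha\in I_0).
\]
\end{definition}

We shall prove that $F$ is free exactly when each of its elements has a neighbor outside $F$. The idea is to give the lines outside $F$ a common large risk. This risk reweights the scenarios seen by the lines in $F$, with weights that move with the level.

\subsection{A Student risk}

We work in case (L) with $p<2$, or in case (M), where we set $p=1$ and read $y_\pm^{0}$ as $\ind_{\{\pm y>0\}}$. Let $r=2-p\in(0,1]$. Let $W$ have a density proportional to $(1+s^2)^{-(r+3)/2}$. It is a rescaled Student variable with $r+2$ degrees of freedom, so it is square-integrable.

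The map $\alpha\mapsto\xi_\alpha=e_\alpha(W)$ is continuous and strictly increasing. For bounded continuous $\psi:\R\to\R$, define
\[
k_\alpha(s)=\alpha(s-\xi_\alpha)_+^r+\ab(s-\xi_\alpha)_-^r,\qquad
P\psi(\alpha)=\frac{\E[k_\alpha(W)\psi(W)]}{\E[k_\alpha(W)]}.
\]
The first part of the next lemma is the analogue, for real parameters, of \cite[Theorem 4.1]{BMP}.

\begin{lemma}[Balance and density]\label{student}\
\begin{enumerate}
\item For all $\alpha$, we have $\alpha\E[(W-\xi_\alpha)_+^r]=\ab\E[(W-\xi_\alpha)_-^r]$.
\item For each compact interval $I\subset(0,1)$, the functions $P\psi$ are dense in $C(I)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\xi=\tan\theta$ with $|\theta|<\pi/2$, and $a\in\{1,r\}$. The substitution $s=\tan\phi$ gives
\[
\int_\xi^\infty\frac{(s-\xi)^a\,ds}{(1+s^2)^{(r+3)/2}}=(\cos\theta)^{-a}\int_\theta^{\pi/2}\sin^a(\phi-\theta)\cos^{r+1-a}\phi\;d\phi .
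\]
The reflection $\phi\mapsto\pi/2+\theta-\phi$ exchanges $\sin(\phi-\theta)$ and $\cos\phi$. The last integral is therefore the same for $a=1$ and $a=r$, and
\[
\E[(W-\xi)_+^r]=(1+\xi^2)^{(r-1)/2}\,\E[(W-\xi)_+].
\]
By symmetry, the same holds for negative parts. We conclude with the equation $\alpha\E[(W-\xi_\alpha)_+]=\ab\E[(W-\xi_\alpha)_-]$.

(2) Take a finite signed measure on $I$ that annihilates all $P\psi$, and let $\nu$ be this measure divided by $\E[k_\alpha(W)]$. By the Hahn--Banach theorem, it suffices to show that $\nu=0$. Since $W$ has a positive density, Fubini's theorem and continuity give
\[
\int_Ik_\alpha(s)\,\nu(d\alpha)=0\qquad\text{for all }s\in\R .
\]
If $r=1$, the second distributional derivative of $k_\alpha$ is $\delta_{\xi_\alpha}$. The image of $\nu$ under the injective map $\alpha\mapsto\xi_\alpha$ is then zero, so $\nu=0$.

If $r<1$, we have $\int\alpha(1-\xi_\alpha/s)^r\nu(d\alpha)=0$ for all large $s$. No coefficient of the binomial series vanishes, so $\int\alpha\,\xi_\alpha^m\,\nu(d\alpha)=0$ for all integers $m\geq0$. Polynomials in $\xi_\alpha$ are dense in $C(I)$, and again $\nu=0$.
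\end{proof}

\subsection{Portfolios with a prescribed path}

Let $F$ be a non-empty set of indices, each of which has a neighbor in the complement $D$ of $F$. Let $V$ be uniform on $[-1,1]$ and independent of $W$. For bounded continuous functions $\psi=(\psi_j)_{j\in F}$ and $L,R>0$, define $\X^\psi$ by
\[
X^\psi_i=RW\quad(i\in D),\qquad X^\psi_j=\psi_j(W)+LV\quad(j\in F).
\]

\begin{proposition}[Effect of a dominant risk]\label{twoscale}
Let $I\subset(0,1)$ be a compact interval, $B>0$ and $0<\tau\le1$. There are $L$ and $R$ such that, for all $\alpha\in I$ and all $\psi$ with $\max_j\|\psi_j\|_\infty\le B$, the expectile of $\X^\psi$ at level $\alpha$ is unique and
\[
|\e_\alpha^j(\X^\psi)-P\psi_j(\alpha)|\le\tau\qquad(j\in F).
\]
\end{proposition}

\begin{proof}
All estimates below are uniform in $\alpha\in I$, in $\psi$ and in $|t|\le B+1$. For $j\in F$, put
\[
\Gamma_j(t)=\alpha\E\big[(W-\xi_\alpha)_+^r(X^\psi_j-t)_+^{p-1}\big]-\ab\E\big[(W-\xi_\alpha)_-^r(X^\psi_j-t)_-^{p-1}\big].
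\]
For $|y|<L$, we have $\E[(y+LV)_\pm^{p-1}]=\frac{L^{p-1}}{2p}(1\pm y/L)^p$. We apply this conditionally on $W$, with $y=\psi_j(W)-t$, and expand in $1/L$. The leading terms cancel by Lemma \ref{student}(1), which leaves
\[
2L^{r}\,\Gamma_j(t)=\E[k_\alpha(W)]\big(P\psi_j(\alpha)-t\big)+O(1/L).
\]
Let $t_j^\pm=P\psi_j(\alpha)\pm\tau$. We can thus fix $L>2B+1$ and $\eta>0$ such that $\Gamma_j(t_j^-)\geq\eta$ and $\Gamma_j(t_j^+)\le-\eta$.

Now let $R\to\infty$, and let $x$ be any element of $\cE_\alpha(\X^\psi)$. Then $\X^\psi/R-W\one_D$ tends to zero uniformly. By parts (2) and (3) of Lemma \ref{basic} and the compactness of $I$, so does $x/R-\xi_\alpha\one_D$. Write $x^{(t)}$ for $x$ with its $j$-th coordinate replaced by $t$. It follows that
\[
\frac{\X^\psi-x^{(t)}}R-(W-\xi_\alpha)\one_D\longrightarrow0,
\]
uniformly over all outcomes as well. The variable $X_j^\psi-t$ is bounded, and $y\mapsto y^r$ is uniformly continuous on $\R_+$. The formulas for $g_j$ therefore give
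\[
R^{-r}\Phi_j(\alpha,x^{(t)})-\lambda_j\Gamma_j(t)\longrightarrow0,
\]
where $\lambda_j=|D|^{r/p}$ in case (L) and $\lambda_j=\sum_{i\in D}\pi_{ij}$ in case (M). Since $j$ has a neighbor in $D$, we have $\lambda_j>0$.

For large $R$, the convex function $t\mapsto\E[\rho_\alpha(\X^\psi-x^{(t)})]$ thus has a negative derivative at $t_j^-$ and a positive one at $t_j^+$. Its minimizer $x_j$ lies between these points.

Finally, $X_j^\psi$ has a positive density on $[-B-1,B+1]$ for $j\in F$, and $X^\psi_i$ has one on $\R$ for $i\in D$. Uniqueness follows from Lemma \ref{basic}(1).
\end{proof}

\begin{theorem}[Arbitrary paths]\label{free}
In cases (L) and (M), a non-empty set $F$ is free if and only if every $j\in F$ has a neighbor outside $F$. In particular, for $L^p$-expectiles with $1\le p<2$, any $d-1$ components form a free set, and all $d$ components do not.
\end{theorem}

\begin{proof}
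\emph{Sufficiency.} Let $I$, $I_0=\{\alpha_1,\ldots,\alpha_m\}$, $f$ and $\varepsilon$ be given. By Lemma \ref{student}(2), the restrictions of the $P\psi$ to $I_0$ form a dense subspace of $\R^m$, hence all of it. Choose $\chi_1,\ldots,\chi_m$ with $P\chi_l(\alpha_k)=\delta_{kl}$. Put $\Lambda=\sum_l\|P\chi_l\|_{C(I)}$, and choose $\tau\in(0,1]$ with $2(1+\Lambda)\tau<\varepsilon$. Then choose $\psi_j^0$ with $\|P\psi^0_j-f_j\|_{C(I)}\le\tau$.

For $\theta$ in the cube $\Theta=[-2\tau,2\tau]^{F\times\{1,\ldots,m\}}$, let
\[
\psi_j^\theta=\psi_j^0+\sum_{l=1}^m\theta_{jl}\chi_l .
\]
These functions are uniformly bounded, so Proposition \ref{twoscale} provides one pair $L,R$ for all $\theta$. The map
\[
\theta\longmapsto\Big(\theta_{jl}+f_j(\alpha_l)-\e^j_{\alpha_l}\big(\X^{\psi^\theta}\big)\Big)_{j,l}
\]
then sends $\Theta$ into itself, and it is continuous by Lemma \ref{basic}(2). By Brouwer's theorem it has a fixed point. The corresponding portfolio matches $f$ exactly on $I_0$, and its error on $I$ is at most $2\tau+2\tau\Lambda<\varepsilon$.

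\emph{Necessity.} In case (L) with $p\geq2$, each component is level-monotone, so no set is free. In the other cases, suppose that $F$ is free and contains an index $j$ together with all its neighbors. Taking $f_l(\alpha)=-\alpha$ for $l\in F$, we obtain a portfolio and levels $\alpha<\alpha'$ whose unique expectiles $x$ and $x'$ satisfy $x_l'<x_l$ for all $l\in F$.

Choose $t\in(x_j',x_j)$ which is not an atom of $X_j$. Let $y$ and $y'$ be $x$ and $x'$ with the $j$-th coordinate replaced by $t$. Convexity and uniqueness give
\[
\Phi_j(\alpha,y)>0>\Phi_j(\alpha',y').
\]
However, $g_j$ is non-negative, non-decreasing in each coordinate, and depends only on the coordinates indexed by $j$ and its neighbors. Since $y'\le y$ on these coordinates and $\alpha'>\alpha$, formula \eqref{Phi} gives $\Phi_j(\alpha',y')\geq\Phi_j(\alpha,y)$. This is a contradiction.
\end{proof}

\section*{Conclusion}

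Monotonicity gives a precise criterion for choosing among the multivariate expectiles of \cite{MRS}. Within the two families studied here, the total capital is monotone both in the level and in the losses exactly when $2-2/d\le p\le2$, or when $\sum_{j\neq i}\pi_{ij}/\pi_{jj}\le1$ for all $i$. For the other choices, no non-constant aggregation of the components has both properties. Even when the total is monotone, the share of a line that has a neighbor can approximate any continuous function on a compact interval of levels.

These statements concern all square-integrable portfolios, and more may hold under assumptions on the dependence structure. We have not determined the exact set of admissible exponents at a fixed level. We have also left aside the maximum norm and matrices with negative coefficients.

\begin{thebibliography}{99}

\bibitem{AF} \c{C}.~Ararat and Z.~Feinstein. On the separability of vector-valued risk measures. arXiv:2407.16878, 2024.

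\bibitem{BDM} N.~Beck, E.~Di~Bernardino, and M.~Mailhot. Semi-parametric estimation of multivariate extreme expectiles. \emph{Journal of Multivariate Analysis}, 184, 2021.

\bibitem{BKMR} F.~Bellini, B.~Klar, A.~M\"uller, and E.~Rosazza~Gianin. Generalized quantiles as risk measures. \emph{Insurance: Mathematics and Economics}, 54:41--48, 2014.

\bibitem{BMP} V.~Bignozzi, L.~Merlo, and L.~Petrella. Inter-order relations between moments of a Student $t$ distribution, with an application to $L_p$-quantiles. arXiv:2209.12855, 2022.

\bibitem{Chr} F.~Christensen. Comparative statics and heterogeneity. \emph{Economic Theory}, 67:665--702, 2019.

\bibitem{DP} A.~Daouia and D.~Paindaveine. From halfspace M-depth to multiple-output expectile regression. arXiv:1905.12718, 2019.

\bibitem{DLP} E.~Di~Bernardino, T.~Lalo\"e, and C.~Pakzad. Estimation of extreme $L^1$-multivariate expectiles with functional covariates. arXiv:2303.16848, 2023.

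\bibitem{Kay} M.~Kaykobad. Positive solutions of positive linear systems. \emph{Linear Algebra and its Applications}, 64:133--140, 1985.

\bibitem{LH} H.~T.~K.~Linh and A.~H.~Hamel. Set-valued expectiles for ordered data analysis. arXiv:2312.09930, 2023.

\bibitem{MRS} V.~Maume-Deschamps, D.~Rulli\`ere, and K.~Said. Multivariate extensions of expectiles risk measures. \emph{Dependence Modeling}, 5:20--44, 2017. Statement numbers refer to arXiv:1609.07637.

\bibitem{MRS2} V.~Maume-Deschamps, D.~Rulli\`ere, and K.~Said. Extremes for multivariate expectiles. \emph{Statistics \& Risk Modeling}, 35:111--140, 2018. arXiv:1704.07152.

\bibitem{NP} W.~K.~Newey and J.~L.~Powell. Asymmetric least squares estimation and testing. \emph{Econometrica}, 55:819--847, 1987.

\bibitem{Top} D.~M.~Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26:305--321, 1978.

\end{thebibliography}

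\end{document}
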